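# BRIEF THEORIES NEED NOT HAVE A RATE OF LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory of a binary relation is *brief* if it consists of finitely many forbidden patterns. It has *rate* $a$ if a decision maker who knows it makes $n^{a+o(1)}$ mistakes, in the worst case, when predicting the relation on $n$ objects. We show that a brief and informative theory need not have a rate. More precisely, we construct a finite family $\mathcal F$ of bipartite graphs for which $\log \mathrm{ex}(n,\mathcal F)/\log n$ does not converge. Hence the speed of a graph property defined by finitely many forbidden subgraphs can oscillate. We also determine all rates in a short interval ending at $5/3$: they are exactly the limits of computable sequences of rationals, and each is the Turán exponent of a finite family of graphs.

## 1. Introduction

Pęski, in *Learning through theories*, asks whether a theory must be long in order to predict well. In a large class of languages he finds that it need not: a theory that allows almost all outcomes to be deduced implies a finite theory that does the same. His criterion only separates theories whose share of mistakes vanishes from the rest. He closes by asking for a finer comparison that reflects how quickly the mistakes die out, and for sharper bounds on the entropy of a theory.

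The natural finer measure is the exponent of the number of mistakes. Transitivity costs about $n\log n$ mistakes on $n$ objects, and the absence of a four-cycle costs about $n^{3/2}$. One might expect every finite list of patterns to have such an exponent. This paper shows that the expectation fails in Pęski's language of graphs, with two outcomes.

1.1. **Results.** Theorem 1 gives a finite family of graphs whose Turán number is below $n^a$ for infinitely many $n$ and above $n^b$ for infinitely many $n$, where $a<b$. Theorem 2 concerns an interval $[5/3-\eta,5/3]$, for a small absolute constant $\eta>0$. There, the only restriction on a rate is that it be a limit of a computable sequence.

The idea is to make a dense graph carry out a computation. We start with a distance graph over a finite field and keep the vertices whose first coordinate lies in a set $U$. The size of $U$ is controlled by the run of a machine. We then forbid all small bipartite graphs that occur in none of these examples.

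The main work is to show that nothing does better than the examples. A competing graph is only known to resemble them on boundedly many vertices at a time, and different pieces may be realized over different fields. We prove that high density nevertheless produces one finite field, together with the distance parameter. That parameter exposes a subfield, the subfield exposes its Galois action, and the Galois action exposes the run of the machine.

1.2. **Applications.**

*Comparison of theories.* There are two brief informative theories such that each beats the other, by a power of $n$, at arbitrarily long horizons.

*Representation of information.* The number of bits needed to store a model of a brief theory can oscillate between two powers of $n$. So no single exponent need describe the entropy in Pęski's Proposition 7.

1.3. **Related literature.** Erdős and Simonovits (1982) conjectured that $\mathrm{ex}(n,\mathcal F)\sim Cn^a$ for finite families containing a bipartite graph. The constant $C$ has recently been shown not to exist in general (see arXiv:2612.24129). Theorem 1 shows that $a$ need not exist, even up to a factor $n^{o(1)}$. The hypergraphs "without exponents" of Füredi and Gerbner (2019) concern that smaller factor. Every rational in $(1,2)$ is the exponent of a finite family (Bukh and Conlon 2018), and indeed of a single graph (Conlon et al. 2026).

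Balogh, Bollobás and Weinreich (2001) constructed hereditary graph properties with oscillating speed. They conjectured that this cannot happen with finitely many forbidden induced subgraphs; see the account in Klazar (2008). Corollary 1 gives a counterexample.

Computation has been encoded in entropies of shifts of finite type (Hochman and Meyerovitch 2010) and in hypergraph Turán densities (Li and Liu 2026). Zou (2021) showed that finite fields with an automorphism can encode arithmetic. Our base graph is a non-Euclidean version of the graph of Brown (1966).

Appendix A adapts known sum-product arguments to a setting with no ambient field. These are the Balog–Szemerédi–Gowers argument (Gowers 1998), Ruzsa's covering lemma, the popular-difference argument of Tao (2008), and the multiplier and quotient-set arguments going back to Bourgain, Katz and Tao (2004). The passage from incidences to sums in Appendix B.1 also follows the last paper.

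## 2. Language

We use Pęski's language $Graph_2$. An instance is an unordered pair of objects, and its outcome is 0 or 1. A *pattern* is a finite set of instances with an outcome for each. A graph *omits* the pattern if no relabelling of the pattern agrees with it. A theory $T$ is a set of patterns, and it is *brief* if it is finite. Let $\mathcal M_n(T)$ be the set of graphs on $\{1,\dots,n\}$ that omit all patterns of $T$. We assume that it is nonempty.

For a family $\mathcal F$ of graphs without isolated vertices, let $T_{\mathcal F}$ consist of their edge sets, with all outcomes equal to 1. Its models are the graphs with no subgraph in $\mathcal F$. The largest number of edges in such a model is the *Turán number* $\mathrm{ex}(n,\mathcal F)$. If $\mathcal F$ has a bipartite member, then $T_{\mathcal F}$ is informative ("sufficient for deduction") by Pęski's Theorem 1 and Proposition 6.

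## 3. Learning

Nature chooses a graph in $\mathcal M_n(T)$ and an order of the instances. The decision maker predicts each outcome and then observes it. Let $\mathrm{err}_T(n)$ be the least worst-case expected number of mistakes. The *rate* of $T$ is $\lim\log\mathrm{err}_T(n)/\log n$, if the limit exists. Logarithms are binary. The next lemma is standard.

**Lemma 1.** *Let $v(n)$ be the largest size of a set of instances on which $\mathcal M_n(T)$ realizes every assignment of outcomes. Then, for $n\ge2$,*
$$v(n)/2\le \mathrm{err}_T(n)\le\log|\mathcal M_n(T)|\le 2v(n)\log n .$$
*For $T=T_{\mathcal F}$ we have $v(n)=\mathrm{ex}(n,\mathcal F)$.*

*Proof.* Nature can present such a set first, with uniformly random outcomes. The decision maker can follow the majority of the remaining models, so that each mistake at least halves their number. The third inequality is the Sauer–Shelah lemma. For $T_{\mathcal F}$, every assignment is realized on a set exactly when that set is $\mathcal F$-free. □

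## 4. Main results

**Theorem 1.** *There is a finite family $\mathcal F$ of bipartite graphs such that*
$$\liminf_{n\to\infty}\frac{\log \mathrm{ex}(n,\mathcal F)}{\log n}<\limsup_{n\to\infty}\frac{\log \mathrm{ex}(n,\mathcal F)}{\log n}.$$
*In particular, the brief informative theory $T_{\mathcal F}$ has no rate.*

A real number is *limit computable* if it is the limit of a computable sequence of rationals. These numbers include all computable reals, and also some that are not computable.

**Theorem 2.** *There is $\eta>0$ such that the following are equivalent for every $a\in[5/3-\eta,5/3]$:*

1. *$a$ is limit computable;*
2. *$\mathrm{ex}(n,\mathcal F)=n^{a+o(1)}$ for some finite family $\mathcal F$ of graphs;*
3. *$a$ is the rate of a brief theory in $Graph_2$.*

**Corollary 1.** *There are a graph property defined by finitely many forbidden induced subgraphs, and numbers $1<a<b<2$, such that the number of its members on $\{1,\dots,n\}$ is infinitely often below $2^{n^a}$ and infinitely often above $2^{n^b}$.*

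**Corollary 2.** *There are brief informative theories $T,T'$ and $\zeta>0$ such that $\mathrm{err}_T(n)/\mathrm{err}_{T'}(n)$ is infinitely often above $n^{\zeta}$ and infinitely often below $n^{-\zeta}$.*

4.1. **Machines.** A *machine* has states $0,\dots,S-1$, some of them *marked*, and $h$ integer counters. It starts in state 0 with all counters zero. At each step, the state and the set of zero counters determine the next state and a change of $-1$, $0$ or $1$ in each counter. Let $\nu(r)$ be the number of times $0\le j<r$ at which the state is marked.

**Lemma 2.** *There is an absolute constant $h$ with the following properties.*

(a) *For every limit computable $\gamma\in[0,1]$, some machine with $h$ counters has $\nu(r)/r\to\gamma$.*

(b) *For every $\varepsilon>0$, some machine with $h$ counters has $1-\varepsilon<\liminf\nu(r)/r<\limsup\nu(r)/r$.*

*Proof.* (a) Write $\gamma=\lim u_i/v_i$ with computable integers $0\le u_i\le v_i$ and $v_i\to\infty$. The machine has two banks of two counters. The active bank holds $(u_i,v_i-u_i)$. In a *round*, the machine moves each of these numbers to a spare counter and back, using marked states for the first and unmarked states for the second. A round has $2v_i+O(1)$ steps, of which $2u_i+O(1)$ are marked.

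After each round the machine executes one instruction of a background program. This program computes the next pair, writes it in the idle bank, waits for at least $v_{i+1}^2$ instructions, exchanges the banks, and repeats. A fixed number of registers suffices for any such program (Minsky 1967). The marked share of a round tends to $\gamma$, and the length of a round is negligible compared with the time before it.

(b) Move a positive number back and forth between two counters, doubling it in each phase. Mark all steps in even phases. In odd phases, leave one step in every $D$ unmarked. The unmarked share has lower limit $1/(3D)$ and upper limit $2/(3D)$. Take $D>1/\varepsilon$. □

Fix this $h$ and put $J=h+6$. Both theorems follow from one construction.

**Proposition 1.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Let $k$ be odd, let $k=m+g$ with $m,g$ positive integers, and suppose that*
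$$g\le\delta k,\qquad g-J\ge 8Jk/g. \tag{4.1}$$
*Put $\varepsilon=g/(8k)$, and take a machine with $h$ counters and $\liminf\nu(r)/r>1-\varepsilon$. Then there is a finite family $\mathcal F$ of bipartite graphs such that the limit points of $\log\mathrm{ex}(n,\mathcal F)/\log n$ are exactly the numbers*
$$2-\frac1{2+(m+\gamma)/k},$$
*where $\gamma$ is a limit point of $\nu(r)/r$.*

4.2. **Proofs of the main results.**

*Proof of Theorem 1.* Take a large odd $k$ and $g=\lfloor\delta k\rfloor$. Apply Proposition 1 to the machine of Lemma 2(b). □

*Proof of Theorem 2.* Lemma 1 shows that (2) implies (3). It also shows that a rate $a>0$ equals $\lim\log\log|\mathcal M_n(T)|/\log n$. For brief $T$ the number $|\mathcal M_n(T)|$ is computable, so (3) implies (1).

Assume (1), and write $a=2-1/(2+\beta)$. Choose $\eta$ so that $\beta\in[1-\delta/2,1]$. For rational $a\in(1,2)$, Bukh and Conlon (2018) give a finite family with Turán number $\Theta(n^a)$. So let $\beta$ be irrational. Its odd multiples are dense modulo 1. Hence there are arbitrarily large odd $k$ for which the fractional part $\gamma$ of $k\beta$ exceeds $1-(1-\beta)/8$.

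Put $m=\lfloor k\beta\rfloor$. Then $(1-\beta)k\le g\le(1-\beta)k+1$. So (4.1) holds for large $k$, and $\gamma>1-\varepsilon$. The number $\gamma$ is limit computable. Apply Proposition 1 to the machine of Lemma 2(a). □

*Proof of the corollaries.* Corollary 1 follows from Lemma 1 applied to the family of Theorem 1, whose limit points lie in $(3/2,5/3]$. Forbidding a subgraph amounts to forbidding its finitely many supergraphs on the same vertices as induced subgraphs. For Corollary 2, compare this theory with one whose rate is a rational strictly between the lower and upper limits. The latter family has a bipartite member, since its Turán number is subquadratic. □

## 5. Construction

Fix the data of Proposition 1. Let $q$ range over the sufficiently large primes with $q\equiv1\pmod k$.

5.1. **A field that records the run.** Let $r=q-1$ and $L=\mathbb F_{q^r}$, and let $\sigma(x)=x^q$. Choose a generator $\omega$ of $\mathbb F_q^*$ and an element $t$ with $t^{r}=\omega$. Then $\sigma t=\omega t$, so $t\in L$ and $1,t,\dots,t^{r-1}$ is a basis of $L$ over $\mathbb F_q$.

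Let $z_0(j)$ be the state of the machine at time $j$, and let $z_1(j),\dots,z_h(j)$ be its counters. Define
$$\theta=\sum_{j<r}t^j,\qquad \mu_i=\sum_{j<r}\omega^{z_i(j)}t^j,\qquad W=\mathrm{span}_{\mathbb F_q}\{t^j: j<r,\ z_0(j)\text{ is marked}\}.$$
Thus $|W|=q^{\nu(r)}$.

A *monomial* is an element of some $\mathbb F_q^*t^j$. Put $\tau(v,x)=\sigma^j(x)$ if $v\in\mathbb F_q^*t^j$, and $\tau(v,x)=0$ if $v$ is not a monomial.

Choose $s\in L$ with norm $\omega$. The $\mathbb F_q$-linear map $\Theta(x)=s\sigma(x)$ satisfies $\Theta^r=\omega\cdot\mathrm{id}$. Define a linear map $\lambda$ by $\lambda(t^j)=\Theta^j(1)$ for $0\le j<r$. Then $\lambda(tx)=\Theta(\lambda x)$ for all $x$. The kernel of $\lambda$ is therefore a proper ideal of $L$, so $\lambda$ is injective. Since $\Theta^j$ is $\sigma^j$ followed by multiplication by a nonzero constant,
$$\tau\Big(v,\frac{\lambda x}{\lambda y}\Big)=\frac{\lambda(vx)}{\lambda(vy)}\qquad\text{for every monomial }v\text{ and every }y\ne0. \tag{5.1}$$

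5.2. **Digits.** Let $\xi$ generate $L^*$. The field $F=L(\xi^{1/k})$ has degree $k$ over $L$. Put $Q=|F|$. For $e\in L^*$, let
$$c=e\,\xi^{1/k},\qquad\alpha=c^2.$$
As $k$ is odd, $F=L(\alpha)$. Also $\alpha^k\in L$, and the norm of $\alpha-1$ is $\xi^2e^{2k}-1$. This is a squarefree polynomial in $e$. By Weil's bound for character sums, we can choose $e\ne0$ to make it a nonzero square in $L$. Then $c^2-1$ is a nonzero square in $F$.

Every $x\in F$ is uniquely $\sum_{i<k}x_i\alpha^i$ with *digits* $x_i\in L$. Its *degree* is the degree of this polynomial. Let $U$ be the set of $x$ of degree less than $m+J$ such that
$$(x_{m+J-1},\dots,x_m)=(p,\ p^2,\ \lambda p,\ tp,\ \theta p,\ \mu_0p,\dots,\mu_hp)\quad\text{for some }p\in W\setminus\{0\}. \tag{5.2}$$
The lowest $m$ digits are free. So $|U|=|L|^m(|W|-1)$, and $0\notin U$.

5.3. **Graphs.** Let $\mathrm N$ be an anisotropic quadratic form on $F^2$. Give $V=F\times F\times F^2$ the symmetric bilinear form with $\langle u,u\rangle=2u_1u_2+\mathrm N(u_3)$. It is nondegenerate and has no totally isotropic plane. The graph $G_q$ has vertex set
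$$\{u\in V:\langle u,u\rangle=1,\ u_1\in U\},$$
and $u,v$ are adjacent if $\langle u,v\rangle=c$.

A vertex is specified by $x=u_1\in U$ and an arbitrary $Z=u_3/u_1$. Adjacency reads
$$\mathrm N(Z-Z')=\frac{x^2+x'^2-2cxx'}{(xx')^2}.$$
The form $\mathrm N$ takes each nonzero value $Q+1$ times. Hence $G_q$ has $n_q=Q^2|U|$ vertices, each of degree at least $(Q+1)(|U|-2)$.

**Lemma 3.**

(a) *If $u,v$ are adjacent, then $\{u,v\}^\perp$ has no nonzero isotropic vector.*

(b) *No three neighbours of a vertex are collinear, and $G_q$ contains no $K_{3,3}$.*

(c) *If three vertices are collinear, then their first coordinates are distinct.*

*Proof.* (a) The span of $u,v$ has Gram determinant $-(c^2-1)$, so it is a hyperbolic plane. An isotropic vector orthogonal to it would give a totally isotropic plane.

(b) If three vertices, one of them $u$, lie on a line, then the direction $z$ of the line is isotropic and orthogonal to $u$. If they are neighbours of $v$, then $z$ is also orthogonal to $v$, contrary to (a). As $c\neq0$, three neighbours of $v$ are therefore linearly independent. Their common neighbours lie on a line, so there are at most two.

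(c) We have $u_1=\langle u,w\rangle$ for the isotropic vector $w=(0,1,0)$. If $\langle z,w\rangle=0$, then $z$ is a multiple of $w$. This gives $u_1=0\notin U$. □

For a large constant $K$, let $\mathcal F$ consist of the bipartite graphs with at most $K$ vertices, none isolated, that are subgraphs of no $G_q$.

5.4. **Forced statements.** Let $H$ be an $\mathcal F$-free bipartite graph with at most $n$ vertices. A *realization* of a set $D$ of its vertices is a choice of $q$ and an injection $D\to G_q$ that preserves the edges of $H$. Every set of at most $K$ vertices has a realization.

A *quantity* consists of a set of $O(1)$ vertices, its support, and a rule that assigns to each realization of the support an element of the corresponding field $F$. Vectors and forms are treated in the same way. Examples are the image of a vertex and the constants $\alpha,t,\theta,\mu_i$.

A statement about $O(1)$ quantities is *forced* if some set of $O(1)$ vertices contains their supports and the statement holds in every realization of that set. Write $x\approx y$ if $x=y$ is forced.

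Here and below, each $O(1)$ is independent of $H$, $n$ and $K$, and is uniform over the family of quantities being discussed. The proofs have a bounded number of steps, each of which enlarges these bounds. We choose $K$ last, larger than all of them. So two rules apply throughout:

- A consequence of $O(1)$ forced statements is forced.
- Any $O(1)$ forced statements hold together in some realization.

An *exact field* is a finite field $E$, with a quantity attached to each element, such that distinct elements are forced to be distinct and every entry of the addition and multiplication tables is forced. A quantity *belongs to* $E$ if it is forced to equal an element of $E$.

Any computation of bounded length in $E$ is forced. In particular, the rank of a matrix of bounded size over $E$ is forced, as is a basis of its kernel. The characteristic of $E$ is not 2 or 3, because $q>3$.

**Proposition 2.** *There is an absolute constant $\delta\in(0,1)$ such that the following holds for large $K$ and $n$. If $H$ has minimum degree $d\ge n^{2/3-\delta}$, then there are an exact field $E$, a set $A\subseteq E$, and quantities $\kappa_0,\kappa$ such that:*

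1. *$n^{1/4}\le|E|\le4n/d$ and $|A|\ge d/(8|E|)$;*
2. *$\alpha$ belongs to $E$;*
3. *$\kappa\ne0$ is forced, and $\kappa_0+\kappa a\in U$ is forced for each $a\in A$.*

**Proposition 3.** *Suppose that $K$ and $|E|$ are large and that items 2 and 3 above hold. Put $N=|E|^{1/k}$. If $|A|>N^{m+1-\varepsilon}$, then $N=\ell^{\ell-1}$ for a prime power $\ell$, and $|A|\le N^m\ell^{\nu(\ell-1)}$.*

These are proved in Appendices B and C.

*Proof of Proposition 1.* Take $\delta$ from Proposition 2, and let $n=n_q$ with $q$ large. The graph $G_q$ is $\mathcal F$-free and has $\Omega(nQ|U|)$ edges.

An extremal graph has a bipartite subgraph $H$ of minimum degree $d\ge\mathrm{ex}(n,\mathcal F)/(2n)$. Suppose that $d>4Q|U|$. Since $|U|\ge Q^{1-\delta}$, we have $d\ge n^{2/3-\delta}$. Proposition 2 then gives $|E|\le4n/d<Q$, that is, $N<|L|$.

If $|A|\le N^{m+1-\varepsilon}$, then $|A|\le|L|^m|W|$ by the assumption on the machine. Otherwise Proposition 3 applies with $\ell<q$, and it gives the same bound because $\nu$ is nondecreasing. Thus $|A|\le2|U|$ and $d\le8|E||A|\le16Q|U|$. We conclude that
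$$\mathrm{ex}(n_q,\mathcal F)=\Theta(n_qQ|U|)=\Theta(n_q^2/Q).$$

With $\gamma_q=\nu(q-1)/(q-1)$, we have $n_q=\Theta(Q^{2+(m+\gamma_q)/k})$ and $Q=q^{k(q-1)}$. By the prime number theorem for progressions, consecutive admissible primes have ratio tending to 1. So $\gamma_q$ has the same limit points as $\nu(r)/r$, its consecutive values differ by $o(1)$, and consecutive values of $\log n_q$ have ratio tending to 1. Since $\mathrm{ex}(n,\mathcal F)$ is nondecreasing in $n$, the proposition follows. □

## 6. Comments and conclusion

In the language of graphs, every informative theory has a brief informative consequence. The results here show that brevity does not bring a regular speed of learning with it. The same holds in Pęski's language $Product_2$ of customers and movies, since an extremal $\mathcal F$-free $n\times n$ matrix has between $\mathrm{ex}(n,\mathcal F)/2$ and $\mathrm{ex}(2n,\mathcal F)$ ones.

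The interval in Theorem 2 is short, because its length comes from a sum-product argument. We have not estimated it or the size of $\mathcal F$. We do not know whether Theorem 2 holds on all of $[1,2]$, or whether the family in Theorem 1 can be a single graph.

## References

Balogh, J., B. Bollobás, and D. Weinreich (2001): "The penultimate rate of growth for graph properties," *European Journal of Combinatorics*, 22.

"Bipartite Turán numbers without asymptotic leading coefficients" (2026), arXiv:2612.24129.

Bourgain, J., N. Katz, and T. Tao (2004): "A sum-product estimate in finite fields, and applications," *Geometric and Functional Analysis*, 14.

Brown, W. G. (1966): "On graphs that do not contain a Thomsen graph," *Canadian Mathematical Bulletin*, 9.

Bukh, B., and D. Conlon (2018): "Rational exponents in extremal graph theory," *Journal of the European Mathematical Society*, 20.

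Conlon, D., O. Janzer, T. Jiang, J. Kim, J. Lee, H. Liu, S. Longbrake, and L. Yepremyan (2026): "A proof of the rational exponents conjecture," arXiv:2610.18713.

Erdős, P., and M. Simonovits (1982): "Compactness results in extremal graph theory," *Combinatorica*, 2.

Füredi, Z., and D. Gerbner (2019): "Hypergraphs without exponents," arXiv:1906.06657.

Gowers, W. T. (1998): "A new proof of Szemerédi's theorem for arithmetic progressions of length four," *Geometric and Functional Analysis*, 8.

Hochman, M., and T. Meyerovitch (2010): "A characterization of the entropies of multidimensional shifts of finite type," *Annals of Mathematics*, 171.

Klazar, M. (2008): "Overview of some general results in combinatorial enumeration," arXiv:0803.4292.

Li, H., and X. Liu (2026): "Turing universality, computability, and incompleteness in hypergraph Turán theory," arXiv:2609.04295.

Minsky, M. (1967): *Computation: Finite and Infinite Machines*. Prentice-Hall.

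Pęski, M.: "Learning through theories," working paper, University of Chicago.

Tao, T. (2008): "Product set estimates for non-commutative groups," *Combinatorica*, 28.

Zou, T. (2021): "Pseudofinite difference fields and counting dimensions," *Journal of Mathematical Logic*, 21.

## Appendix A. Exact fields

In Appendices A and B, put $\rho=n^{1/3}$. Write $x\lesssim y$ if $x\le n^{C\delta}y$ for an absolute constant $C$. We take $\delta$ so small that $n^{C\delta}\le\rho^{1/100}$ for each of the finitely many constants $C$ that occur. None of them depends on $k$ or on the machine.

A set of quantities is *separated* if any two of them are forced to be distinct. A family *has at most $N$ values* if it splits into at most $N$ classes within which any two members are forced to be equal.

We often use the following **packing principle**. Suppose that each member $u$ of a family is assigned a set $S_u\subseteq\Omega$ with $|S_u|\ge|\Omega|/N$. Then the family splits into at most $N$ classes, each containing a member whose set meets the sets of all members of the class. To see this, take a maximal subfamily with disjoint sets.

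**Lemma 4.** *Let $X,Y,Z,P$ and $Z_p$ $(p\in P)$ be separated sets of size $\lesssim\rho$. Let $\Gamma\subseteq X\times Y$ have size $\gtrsim\rho^2$. Suppose that, for each $(x,y)\in\Gamma$,*

- *$x+y$ is forced to equal an element of $Z$, and*
- *$x+py$ is forced to equal an element of $Z_p$ for $\gtrsim\rho$ elements $p\in P$.*

*Then $\gtrsim\rho$ elements of $P$ belong to one exact field of size $\lesssim\rho$.*

*Proof. Step 1: a set with few sums.* Delete the elements of $Y$ whose degree in $\Gamma$ is less than half the average. Let $\pi\gtrsim1$ be the density of the remaining graph. Call a pair in $Y^2$ bad if it has fewer than $\pi^2|X|/32$ common neighbours.

The neighbourhood $B$ of a random $x$ satisfies $\mathbb E|B|^2\ge\pi^2|Y|^2$. The expected number of bad pairs in $B^2$ is at most $\pi^2|Y|^2/32$. So some such $B$ has size $\gtrsim\rho$ and at most $|B|^2/16$ bad pairs. Let $B_0$ consist of its elements with at most $|B|/4$ bad partners in $B$. Then $|B_0|\ge3|B|/4$, and any $y,y'\in B_0$ are joined by $\gtrsim\rho^3$ walks of length four.

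The sums along such a walk give $y-y'\approx z_1-z_2+z_3-z_4$ with $z_i\in Z$. By separation, different walks from $y$ give different quadruples. Packing in $Z^4$ splits $B_0^2$ into $N_0\lesssim\rho$ classes, within which the differences are forced to be equal.

Call a pair popular if its class has at least $|B_0|^2/(2N_0)\gtrsim\rho$ members. At least half of the pairs are popular. Fix $y_0$ such that
$$B_1=\{y\in B_0:(y,y_0)\text{ is popular}\}$$
has size $\gtrsim\rho$.

Consider a sum $u=\sum_{i=1}^j\pm(y_i-y_0)$, with $y_i\in B_1$ and $j$ fixed. Each summand is forced to equal $a_i-b_i$ for $\gtrsim\rho$ pairs $(a_i,b_i)\in B_0^2$, and then
$$u\approx(a_1-y_0)+(a_2-b_1)+\dots+(a_j-b_{j-1})+(y_0-b_j).$$
Record the classes of these $j+1$ pairs. For a given sum, the record determines $a_1,b_1,a_2,\dots$ in turn. So each sum has $\gtrsim\rho^j$ records out of $N_0^{j+1}$. By packing, these sums have $\lesssim\rho$ values.

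Call a quantity *short* if it is forced to equal a sum of $O(1)$ differences of elements of $B_1$. We have shown that any family of short quantities has $\lesssim\rho$ values.

*Step 2: multipliers.* Call a quantity $f$ *tame* if $B_1$ splits into $\lesssim1$ classes such that $f\cdot(y-y')$ is short whenever $y,y'$ share a class. We need three facts.

(i) *If $f\cdot(a-a')$ is short for all $a,a'$ in a set $B'\subseteq B_1$ of size $\gtrsim\rho$, then $f$ is tame.* Assign to $y\in B_1$ the classes, from Step 1, of the pairs $(y,a)$ with $a\in B'$. These are $|B'|$ different classes out of $N_0$. If the sets of $y$ and $y'$ meet, then $y-y'\approx a-a'$ for some $a,a'\in B'$. Apply packing.

(ii) *Sums, differences and products of tame quantities are tame.* For sums and differences, take the common refinement. For a product $ff'$, fix a base point $y^*$ in each $f'$-class and write
$$f'\cdot(y-y^*)\approx\sum_i(a_i(y)-b_i(y)),\qquad a_i(y),b_i(y)\in B_1.$$
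Refine the partition according to the $f$-classes of all the $a_i(y)$ and $b_i(y)$. Within a new class, $ff'\cdot(y-y')$ is a signed sum of the short quantities $f\cdot(a_i(y)-a_i(y'))$ and $f\cdot(b_i(y)-b_i(y'))$.

(iii) *Any family of tame quantities has $\lesssim\rho$ values.* Assign to $f$ the triples that consist of two distinct $y,y'$ in one $f$-class and the value class of the short quantity $f\cdot(y-y')$. These are $\gtrsim\rho^2$ triples out of $\lesssim\rho^3$. If $f,f'$ share a triple, then $(f-f')(y-y')\approx0$, so $f\approx f'$. Apply packing.

*Step 3: many elements of $P$ are tame.* There are $\gtrsim\rho^2$ edges of $\Gamma$ ending in $B_1$. Keep the $x$ that have at least half the average number of neighbours in $B_1$. Assign to each such $x$ the elements of $Z$ that represent its sums with these neighbours. Packing splits these $x$ into $\lesssim1$ classes, within which all differences are short. One class $X'$ has $\gtrsim\rho^2$ edges to $B_1$.

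By averaging, there is $P'\subseteq P$ of size $\gtrsim\rho$ such that, for each $p\in P'$, the quantity $x+py$ is represented in $Z_p$ for $\gtrsim\rho^2$ of these edges. Of those edges, $\gtrsim\rho$ share one element of $Z_p$. They have distinct ends $y$, and any two of them satisfy $p(y-y')\approx x'-x$, which is short. By (i), $p$ is tame.

*Step 4: the field.* Let $a,b$ be polynomial expressions of bounded length in elements of $P'$, with $b\ne0$ forced. By (ii) and (iii), the $|P'|^2$ quantities $ap+bp'$ have at most $N_1\lesssim\rho$ values. So at least $|P'|^4/N_1-|P'|^2\ge|P'|^4/(2N_1)$ quadruples satisfy
$$ap_1+bp_2\approx ap_3+bp_4,\qquad(p_1,p_2)\ne(p_3,p_4).$$
In each of them $p_1\ne p_3$, and
$$a/b\approx(p_4-p_2)/(p_1-p_3). \tag{A.1}$$

Taking $b=1$, we see that either $a=0$ or $a\ne0$ is forced. Apply this to the numerator of the difference of two quotients of the form on the right of (A.1). Any two such quotients are then forced to be equal or forced to be distinct, with one uniform bound on the number of vertices. Forced equality is therefore an equivalence relation on the quotients. Let $E$ be the set of its classes.

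By (A.1), $E$ is closed under the four arithmetic operations and contains $0$, $1$ and $P'$. Each instance of a field axiom can be checked in one realization. So $E$ is an exact field. Each class contains at least $|P'|^4/(2N_1)$ quadruples, so $|E|\le2N_1$. □

## Appendix B. Proof of Proposition 2

A *frame* is a list of vectors $e_1,\dots,e_j$, given as quantities, that are forced to be linearly independent. A vector is *rational* in the frame if it is forced to be a nonzero multiple of $\sum z_ie_i$ for some nonzero $z\in E^j$. It then defines a point of $\mathbb P^{j-1}(E)$. We find many rational vectors in dimensions three, four and five, in this order.

B.1. **A plane.**

**Lemma 5.** *There are an edge $uv$ of $H$, an exact field $E$ with $\rho\lesssim|E|\lesssim\rho$, a frame of $v^\perp$, and a set $S_3$ of $\gtrsim\rho^2$ neighbours of $v$, such that the vectors $x-u$ $(x\in S_3)$ are rational and define distinct points.*

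*Proof.* Put $d'=\lceil n^{2/3-\delta}\rceil$. Fix a vertex $v$ and $d'$ of its neighbours $x$. For each of them, fix a set $D(x)$ of $d'$ neighbours. By Cauchy–Schwarz, one of them, $u$, satisfies
$$\sum_x|D(x)\cap D(u)|\ge d'^3/n\gtrsim\rho^3.$$

Regard each chosen $x\ne u$ as the point $x-u$ of the projective plane of $v^\perp$. Regard each $y\in D(u)\setminus\{v\}$ as the line $\langle y,\cdot\rangle=0$. Adjacency in $H$ forces incidence. By Lemma 3(b), distinct $x$ give distinct points. Distinct $y,y'$ give distinct lines, since the three neighbours $v,y,y'$ of $u$ are linearly independent.

We obtain a bipartite graph without four-cycles that has at most $\rho^2$ points, at most $\rho^2$ lines, and $\gtrsim\rho^3$ edges. Pass to a subgraph with all degrees $\gtrsim\rho$. Counting second neighbours shows that all degrees are also $\lesssim\rho$.

Fix one line $l$ of this subgraph. Call its points *centres*, and call the other lines through centres *spokes*. Each centre is joined by spokes to $\gtrsim\rho^2$ other points, all forced to lie off $l$. So $\gtrsim\rho^2$ points are each joined to $\gtrsim\rho$ centres. By averaging, some three centres are all joined to $\gtrsim\rho^2$ of these points.

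Choose affine coordinates $(X,Y)$ off $l$ in which the spokes of these three centres are level sets of $X$, $Y$ and $X+Y$. The spokes of any other centre are level sets of $X+pY$, for a quantity $p$ that we call its slope. The slopes are separated, and so are the levels of the spokes at any one centre. By Lemma 4, the slopes of $\gtrsim\rho$ centres belong to an exact field $E$ with $\rho\lesssim|E|\lesssim\rho$.

The spokes of these centres, with their points off $l$, form a graph with $\gtrsim\rho^3$ edges. Its largest eigenvalue is $\gtrsim\rho$, so it has $\gtrsim\rho^6$ closed walks of length six. Those that are not hexagons trace a tree, and there are $\lesssim\rho^5$ of them. A hexagon is determined by its three points. Hence two points $o_1,o_2$ form a hexagon with each of $\gtrsim\rho^2$ third points.

Translate and rescale so that $o_1=(0,0)$ and $o_2=(-p,1)$, where $p\in E$ is the slope of their common spoke. Each third point solves
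$$X+p'Y=0,\qquad X+p''Y=p''-p$$
for distinct $p',p''\in E$. So its coordinates belong to $E$. Let $S_3$ be the set of these points. □

B.2. **Interpolation.**

**Lemma 6.** *Let $j\le5$, and let $\Phi$ be a quadratic form in $j$ variables whose coefficients are quantities. Suppose that $\Phi\neq0$ is forced, and that $\Phi(z)=0$ is forced for each point $z$ of a set $Z\subseteq\mathbb P^{j-1}(E)$. There is an absolute constant $C_0\ge3$ such that:*

(a) *$|Z|\le C_0|E|^{j-2}$.*

(b) *If $j\ge3$ and $|Z|>C_0|E|^{j-3}$, then $\Phi$ is forced to be a multiple of a form over $E$, or it is forced to vanish on a hyperplane.*

*Proof.* Let $I$ be the space of quadratic forms over $E$ that vanish on $Z$. It is cut out by at most 15 points of $Z$. So $\Phi$ is forced to be an $F$-linear combination of a basis of $I$. Hence $I\ne0$, which gives (a).

If $\dim I=1$, then (b) holds. Otherwise take two independent members of $I$. If they were coprime, Bézout's bound would give $|Z|=O(|E|^{j-3})$. So they share a linear factor, and all but $O(|E|^{j-3})$ points of $Z$ lie in a hyperplane $\Pi$ defined over $E$. If $C_0$ is large, no nonzero quadratic form on $\Pi$ over $E$ vanishes at all these points. The argument of the first paragraph, applied within $\Pi$, forces $\Phi|_\Pi=0$. □

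B.3. **Two extensions.**

**Lemma 7.** *There are a frame of $V\times F$ and a set $S_5$ of $\gtrsim\rho^3$ vertices such that the vectors $(x,1)$, $x\in S_5$, are rational and define distinct points.*

*Proof.* We apply one argument twice, for $j=3$ and $j=4$. Its input is a vertex $o$, a frame of a $j$-dimensional space $\Sigma$, and a set $S_j\not\ni o$ of $\gtrsim\rho^{j-1}$ vertices. The vectors $x-o$, $x\in S_j$, are rational and define distinct points. For $j=3$ we have $o=u$ and $\Sigma=v^\perp$, by Lemma 5. For $j=4$ we shall have $o=v$ and $\Sigma=V$.

For $(y,w)\in V\times F$, define a quadratic form on $\Sigma$ by
$$\Phi_{y,w}(z)=(\langle y,o\rangle-cw)\langle z,z\rangle-2\langle o,z\rangle\langle y,z\rangle .$$
It depends linearly on $(y,w)$. If a vertex $y$ is adjacent to $x\in S_j$, then $\Phi_{y,1}(x-o)=0$. Indeed, for $z=x-o$ we have $\langle z,z\rangle=-2\langle o,z\rangle$ and $\langle y,o\rangle-c=-\langle y,z\rangle$.

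If $\Phi_{y,w}$ vanishes on a hyperplane $\Pi$ of $\Sigma$, then $\langle y,o\rangle=cw$. Otherwise $\Pi\cap o^\perp$ would be totally isotropic of dimension at least $j-2$. This contradicts Lemma 3(a) when $j=3$, and the choice of $V$ when $j=4$. It follows that $\Phi_{y,w}=0$ exactly when $\langle y,o\rangle=cw$ and $y\perp\Sigma$. So the kernel of $(y,w)\mapsto\Phi_{y,w}$ is spanned by $(v,1)$ when $j=3$, and is zero when $j=4$.

Call a vertex $y$ *rich* if it has more than $C_0|E|^{j-3}$ neighbours in $S_j$. By Lemma 6(b), we can divide the rich vertices into two kinds:

- *exceptional* ones, for which $\langle y,o\rangle=c$ is forced (we include $y=v$ here when $j=3$);
- *good* ones, for which $\Phi_{y,1}\approx\kappa_y\Psi_y$, with $\Psi_y$ a nonzero form over $E$ and $\kappa_y\neq0$ forced.

At least $|S_j|d\gtrsim\rho^{j+1}$ pairs $(x,y)$ with $x\in S_j$ are edges. Only $\lesssim\rho^j$ of them have $y$ not rich. Two vertices of $S_j$ have at most two common exceptional neighbours, since three would force a $K_{3,3}$ together with $o$. So $O(|S_j|\sqrt n+n)$ of the pairs have $y$ exceptional. Hence at least half of the pairs have $y$ good. By Lemma 6(a), a good vertex has $\lesssim\rho^{j-2}$ neighbours in $S_j$. The set $S_{j+1}$ of good vertices therefore has size $\gtrsim\rho^3$.

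Choose good vertices $y_i$ whose forms $\Psi_{y_i}$ are a basis of the $E$-span of all the $\Psi_y$. Modulo the kernel, the vectors $(y_i,1)/\kappa_{y_i}$ form a frame in which $(y,1)$ is rational for every good $y$.

Let $j=3$. The quotient by the kernel is identified with $V$ by $(y,w)\mapsto y-wv$. So the vectors $y-v$, $y\in S_4$, are rational. They define distinct points: if $y-v$ and $y'-v$ were proportional, then three neighbours of $y$ in $S_3$ would be adjacent to $v$, $y$ and $y'$ in a realization. Since $|S_4|$ exceeds $|\mathbb P^2(E)|$, the frame spans $V$. This is the input for $j=4$.

Let $j=4$. The vectors $(y,1)$, $y\in S_5$, are rational and clearly define distinct points. They are isotropic for the nondegenerate form
$$B_1((y,w),(y',w'))=\langle y,y'\rangle-ww',$$
which vanishes on no subspace of dimension three or more. If the frame had at most four vectors, Lemma 6(a) or the size of $\mathbb P^2(E)$ would give $|S_5|=O(|E|^2)$. So it spans $V\times F$. □

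B.4. **End of the proof.** Work in the frame of Lemma 7. By Lemma 6(b), the matrix of $B_1$ is forced to be a multiple of an invertible matrix $M_1$ over $E$.

Let $R$ be the set of vertices with more than $2C_0|E|$ neighbours in $S_5$. If $y\in R$, the points defined by these neighbours lie in no projective plane, by Lemma 6(a). They are all $B_1$-orthogonal to $(y,c)$. So they span a hyperplane of $\mathbb P^4(E)$, and $(y,c)$ is rational. Distinct vertices $y$ give distinct hyperplanes and distinct points.

*The size of $R$.* At least $|S_5|d/2$ pairs in $S_5\times R$ are edges. The point–hyperplane incidence matrix of $\mathbb P^4(E)$ has density less than $1/|E|$ and second singular value $|E|^{3/2}$. Hence
$$\frac{|S_5|d}2\le\frac{|S_5||R|}{|E|}+|E|^{3/2}n .$$
The left side is $\gtrsim\rho^5$, and the last term is $\lesssim\rho^{9/2}$. Therefore
$$|R|\ge d|E|/4. \tag{B.1}$$
Unlike the earlier estimates, this one loses no power of $n$. It gives $|E|\le4n/d$. We also have $|E|\gtrsim\rho$, so $|E|\ge n^{1/4}$.

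*The constant $\alpha$.* The vectors $(y,c)$, $y\in R$, are isotropic for the nondegenerate form
$$B_2((y,w),(y',w'))=\langle y,y'\rangle-ww'/\alpha .$$
By (B.1) and Lemma 6(b), its matrix is forced to be a multiple of an invertible matrix $M_2$ over $E$. So $M=M_1^{-1}M_2$ acts as a scalar $\chi\neq0$ on $V\times0$, and as $\chi/\alpha$ on $0\times F$.

As $\alpha\neq1$, the minimal polynomial of $M$ has degree two. Since ranks are forced, this is also true over $E$, and the sum of the roots, $\chi+\chi/\alpha$, belongs to $E$. So does the trace $4\chi+\chi/\alpha$. Hence $\chi$ and $\alpha$ belong to $E$.

The kernel of $M-\chi$ is $V\times0$. So the coordinate $w$ is forced to be a multiple of a linear form $w_0$ over $E$. Normalize the coordinates $z(y)\in E^5$ of $(y,c)$ by $w_0(z(y))=1$. Then
$$(y,c)\approx\chi'\sum_iz_i(y)e_i,$$
with the same quantity $\chi'$ for all $y\in R$.

*The set $A$.* The nondegenerate quadric of $M_2$ contains $(|E|+1)(|E|^2+1)$ lines, with $|E|+1$ through each of its points. By (B.1), one line contains at least $|R|/(|E|^2+1)\ge d/(8|E|)\ge3$ of the points $z(y)$.

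Let $y',y''$ be two of the corresponding vertices. Each of these vertices is forced to equal $y'+a(y''-y')$, for distinct elements $a\in E$. Let $A$ be the set of these $a$. Let $\kappa_0$ and $\kappa$ be the first coordinates of $y'$ and $y''-y'$. Then $\kappa_0+\kappa a\in U$ is forced, and $\kappa\ne0$ is forced by Lemma 3(c). □

## Appendix C. Proof of Proposition 3

Here the bounds $O(1)$ may depend on $k$ and on the machine. We twice use the following observation. If $Z$ is a finite subset of a field and $|Z+fZ|<|Z|^2$, then $f$ is a quotient of differences of elements of $Z$.

C.1. **Removing digits.** Say that $B\subseteq E$ has *width* $j$ if, for all $a,a'\in B$, it is forced that $\kappa(a-a')$ has degree less than $j$.

**Lemma 8.** *If $B$ is nonempty and has width $j$, where $2\le j<k$, then some $B'\subseteq B$ has width $j-1$ and*
$$|E|/|B'|\le(|E|/|B|)^{(k-j+1)/(k-j)}.$$

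*Proof.* Suppose that two different tuples in $B^{k-j+1}$ satisfy
$$\sum_{i=0}^{k-j}\alpha^ia_i=\sum_{i=0}^{k-j}\alpha^ia_i'\quad\text{in }E.$$
Let $i$ be the last index at which they differ. Then $i\ge1$. Multiply the difference of the two sides by $\kappa$. Each term is a polynomial in $\alpha$ of degree less than $k$. Comparing coefficients of $\alpha^{i+j-1}$ forces $\kappa(a_i-a_i')$ to have degree less than $j-1$. Let $K_1=O(1)$ bound the number of vertices used in this deduction.

Call $a,a'\in B$ close if at most $K_1$ vertices force $\kappa(a-a')$ to have degree less than $j-1$. Let $R\subseteq B$ be a maximal set with no two elements close. By the first paragraph, the map $(a_i)\mapsto\sum\alpha^ia_i$ is injective on $B\times R^{k-j}$. So $|R|^{k-j}\le|E|/|B|$. Some element of $R$ is equal or close to at least $|B|/|R|$ elements of $B$. These form $B'$. □

The set $A$ has width $m+J$. Put $b=g-J=k-(m+J)$, and apply Lemma 8 once. On the resulting subset, the digit $p$ in (5.2) is forced to be constant. All $J$ digits in (5.2) are functions of $p$, so this subset has width $m$. Now apply the lemma for $j=m,\dots,2$. We obtain a set $Z$ of width 1. Since $\log_N(|E|/|A|)\le g-1+\varepsilon$,
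$$\log_N\frac{|E|}{|Z|}\le(g-1+\varepsilon)\,\frac{b+1}b\cdot\frac{k-1}g\le k-1+\frac kg\Big(\frac Jb+\varepsilon\Big)\le k-\frac34 .$$
The last step uses (4.1) and the definition of $\varepsilon$. Thus $|Z|\ge N^{3/4}$.

C.2. **The subfield.** Fix distinct $z',z''\in Z$, and let $Z_1=(Z-z')/(z''-z')$. Let $E_0\subseteq E$ be the set of quotients of differences of $Z_1$. All elements of $Z_1$ and $E_0$ are forced to lie in $L$.

Any set of elements of $E$ that are forced to lie in $L$ has size at most $N$, because the sums $\sum_{i<k}a_i\alpha^i$ with coefficients in that set are distinct. So if $f\in E$ is forced to lie in $L$, then $|Z_1+fZ_1|\le N<|Z_1|^2$, and $f\in E_0$.

It follows that $E_0$ is a subfield, that it contains $\alpha^k$, and that $\alpha$ has degree exactly $k$ over it. The subfield $E_0(\alpha)$ has at least $|E|^{3/4}$ elements, so it equals $E$. Hence $|E_0|=N$.

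Put $\kappa'=\kappa(z''-z')$, which is forced to lie in $L^*$. For $a,a'\in A$, write $(a-a')/(z''-z')=\sum_{i<k}f_i\alpha^i$ with $f_i\in E_0$. The digits of $\kappa(a-a')$ are then forced to be $\kappa'f_i$.

Let $p(a)$ be the digit $p$ of $\kappa_0+\kappa a$. By the last paragraph, either $p(a)=p(a')$ or $p(a)\neq p(a')$ is forced. In the first case $f_i=0$ for all $i\ge m$. So $A$ splits into classes of size at most $N^m$ according to the value of $p$. Let $P$ contain one quantity $p(a)$ from each class. Then
$$|P|\ge|A|/N^m>N^{3/4}. \tag{C.1}$$

Take distinct $p,p'\in P$, and divide the differences of the digits in (5.2) by the first of them. This shows that
$$p+p',\qquad\frac{\lambda p-\lambda p'}{p-p'},\qquad t,\qquad\theta,\qquad\mu_0,\dots,\mu_h$$
belong to $E_0$. Using three elements of $P$, we find that each $p\in P$ belongs to $E_0$. Therefore each $\lambda p-\lambda p'$ belongs to $E_0$ as well.

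C.3. **The Galois action.**

**Lemma 9.** *For all $v,x\in E_0$, the quantity $\tau(v,x)$ belongs to $E_0$.*

*Proof.* Suppose first that $v$ is forced to be a monomial. By (C.1), the map $(p,p')\mapsto p'-vp$ from $P^2$ to $E_0$ has a fibre of size greater than $\sqrt N$. The first coordinates in this fibre are distinct. Since $\lambda$ is injective, their images under $\lambda$ form, after a common translation, more than $\sqrt N$ distinct elements of $E_0$. So there are pairs $(p_i,p_i')$ in the fibre, with $p_3\ne p_4$, such that
$$x\approx\frac{\lambda p_1-\lambda p_2}{\lambda p_3-\lambda p_4}.$$
Within the fibre, $v(p_i-p_j)=p_i'-p_j'$. By (5.1),
$$\tau(v,x)\approx\frac{\lambda p_1'-\lambda p_2'}{\lambda p_3'-\lambda p_4'},$$
and this belongs to $E_0$.

Taking $v=t$ shows that $E_0$ is closed under $\sigma$. An element $v\in L$ is a monomial exactly when $v\ne0$ and $\sigma v/v$ is fixed by $\sigma$. For $v\in E_0$, this test can now be carried out in $E_0$, so its outcome is forced. If it fails, then $\tau(v,x)\approx0$. □

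Thus $E_0$ carries the operations $\tau$ and $\sigma=\tau(t,\cdot)$, and the constants $t,\theta,\mu_i$ and $\omega=\sigma t/t$. Any fixed universal sentence in these symbols that holds in every field $L$ also holds in $E_0$, since each instance can be checked in one realization. Likewise, a fixed universal property of the elements of $W$ holds in $E_0$ for every $p\in P$.

C.4. **The run.** The following universal sentences hold in every $L$, and therefore in $E_0$.

1. $\sigma$ is a field homomorphism, $t\ne0$, and $\sigma\omega=\omega$.
2. $\tau(tv,x)=\sigma\tau(v,x)$, and $\tau(v,x)=x$ whenever $\sigma v=v\ne0$.
3. $\sigma y-ay\ne\theta$ whenever $\sigma a=a\ne0$.

To check the third in $L$, note that $a=\omega^j$ for some $j$, and that the coefficient of $t^j$ in $\sigma y-ay$ is zero.

Let $E_1$ be the fixed field of $\sigma$ in $E_0$. Let $\ell=|E_1|$, and let $r'$ be the order of $\omega$ in $E_1^*$. By sentence 2, $\tau(t^j,\cdot)=\sigma^j$ for all $j$. Since $t^{r'}$ is fixed by $\sigma$, we get $\sigma^{r'}=\mathrm{id}$. Since $\sigma^jt=\omega^jt$, the order of $\sigma$ is exactly $r'$. So $[E_0:E_1]=r'$, and the $t^j$ with $0\le j<r'$ form a basis of eigenvectors.

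By sentence 3, $\sigma-a$ is singular for every $a\in E_1^*$. Hence $r'=\ell-1$ and $N=\ell^{\ell-1}$. The same sentence shows that the component $\theta_j$ of $\theta$ in $E_1t^j$ is nonzero for each $j$.

Write each $x\in E_0$ as $\sum_{j<r'}x[j]\theta_j$, with $x[j]\in E_1$. The relation "$a=\omega^j$ and $x[j]=f$ for some $j$" is expressed by the existential formula
$$\sigma a=a\ne0,\qquad\sigma f=f,\qquad\exists y\ \ (x-f\theta=\sigma y-ay).$$
The same formula expresses this relation in $L$. Using it in hypotheses only, we can write each of the following as a universal sentence.

4. $\mu_i[0]=1$ for all $i$.
5. Suppose that $\omega^{j+1}\ne1$, that $\mu_0[j]=\omega^z$, and that $I=\{i\ge1:\mu_i[j]=1\}$. Then $\mu_0[j+1]=\omega^{z^+}$, and $\mu_i[j+1]=\omega^{d_i}\mu_i[j]$ for $i\ge1$.

There is one sentence of type 5 for each state $z$ and each set $I$ of counters. In it, $z^+$ and $d_i$ are the new state and the counter changes that the machine prescribes.

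These sentences hold in $L$. Indeed, $r$ exceeds the number of states, and $|z_i(j)|\le j<r$ for $i\ge1$, so $\omega^{z_i(j)}=1$ only when the counter is zero. They therefore hold in $E_0$. As $N$ is large, $r'$ also exceeds the number of states. Induction on $j$ now gives $\mu_i[j]=\omega^{z_i(j)}$ in $E_0$ for all $j<r'$.

Finally, every $p\in W$ has the following universal property: $p[j]=0$ whenever $\mu_0[j]=\omega^z$ for an unmarked state $z$. So every $p\in P$ has this property in $E_0$. The set $P$ thus lies in an $E_1$-subspace of dimension $\nu(\ell-1)$. By (C.1),
$$|A|\le N^m|P|\le N^m\ell^{\nu(\ell-1)}.\qquad\square$$
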